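\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\WN}{\mathcal{WN}}
\newcommand{\DS}{\mathcal{DS}}
\newcommand{\LTLf}{LTL$_f$}
\newcommand{\Declare}{\textsc{Declare}}
\newcommand{\AltPrec}{\textsc{Alt.Prec.}}
\newcommand{\AtMostOne}{\textsc{AtMostOne}}
\newcommand{\End}{\textsc{End}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\Y}{\mathbf{Y}\,}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\Since}{\mathbin{\mathbf{S}}}

\title{One Recurrence for Three Spells:\\ A Short Proof of the Translation from\\ Safe and Sound Workflow Nets to \Declare}
\author{Claude}
\date{Autonomous unpublished manuscript}

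\begin{document}
\maketitle

\begin{abstract}
A process can be described imperatively, by a net that generates its executions, or declaratively, by rules that they must obey. Barbaro, Varricchione, Montali and Di~Ciccio showed that the runs of a safe and sound Workflow net, read as sequences of transitions, are exactly the traces of a branched \Declare{} specification with one constraint per place. We revisit their theorem with two contributions.
(1)~We give a shorter proof. A single recurrence on sets of places expresses both the meaning of the constraints and the firing rule, so one chain of equivalences yields both inclusions. The proof uses only safety and proper completion.
(2)~From the same recurrence we deduce that, for a sound Workflow net, the translation is exact if and only if the net is safe.
\end{abstract}

\noindent\textbf{Keywords:} Workflow nets, \Declare, temporal logic on finite traces, star-free languages

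\section{Introduction}\label{sec:intro}

Process models come in two styles. An imperative model, such as a Workflow net~\cite{Aalst98}, keeps a state and lists the steps that this state allows. A declarative specification, such as one written in \Declare~\cite{Pesic08}, admits every sequence of steps that respects some temporal rules. An exact translation between the two lets an analyst use the tools of either style on the same process.

Prescher et al.~\cite{PCM14} translated declarative specifications into nets. In the opposite direction, Barbaro et al.~\cite{BVMD} turned each place of a safe and sound Workflow net into one constraint over its transitions, using three templates that they call spells. Their main theorem~\cite[Theorem~1]{BVMD} states that the resulting specification accepts exactly the runs of the net. Their proof, the only one we know of, treats the two inclusions separately. Each inclusion goes through the three templates in turn and ends with an argument by contradiction about the firing history of a place.

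Our aim is a simpler proof of that theorem. We replay an arbitrary trace on a set of places, deleting the inputs of each transition and inserting its outputs, without checking that the transition is enabled. Unrolled, this recurrence gives the conditions that the constraints test. Read one step at a time, it is the firing rule of a safe net. The theorem follows by comparing the two readings. The two inclusions are proved together, the initial place is handled along with the inner places, and no argument by contradiction or auxiliary lemma is needed.

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:synthesis} recalls the translation and gives the proof. Section~\ref{sec:hypotheses} examines the hypotheses. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We work in the setting of~\cite{BVMD} and recall the parts that we need.

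\subsection{Temporal logic on finite traces}

A \emph{trace} over a finite alphabet $T$ is a sequence $\sigma=\langle t_1,\dots,t_n\rangle$ of symbols of $T$, with $n\ge1$. We use Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13} with past operators~\cite{LPZ85}. Inside a formula, a set $A\subseteq T$ stands for the disjunction of its members.

\begin{definition}[Satisfaction]
At an instant $k\in\{1,\dots,n\}$, Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $\sigma,k\models A$ iff $t_k\in A$;
\item $\sigma,k\models\X\varphi$ iff $k<n$ and $\sigma,k+1\models\varphi$;
\item $\sigma,k\models\Y\varphi$ iff $k>1$ and $\sigma,k-1\models\varphi$;
\item $\sigma,k\models\F\varphi$ (resp.\ $\G\varphi$) iff $\sigma,j\models\varphi$ for some (resp.\ every) $j$ with $k\le j\le n$;
\item $\sigma,k\models\varphi\Since\psi$ iff, for some instant $j\le k$, we have $\sigma,j\models\psi$ and $\sigma,\ell\models\varphi$ for all $j<\ell\le k$.
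\end{itemize}
The trace $\sigma$ \emph{satisfies} $\varphi$ if $\sigma,1\models\varphi$.
\end{definition}

\subsection{Declarative specifications}

A branched \Declare{} \emph{constraint} is a template whose parameters are filled with non-empty sets of symbols. A \emph{specification} $\DS$ is a finite set of constraints, and $\sigma\models\DS$ means that $\sigma$ satisfies all of them. Table~\ref{tab:templates} lists the three templates of~\cite{BVMD}; \AltPrec{} abbreviates \textsc{AlternatePrecedence}. The last column spells out each formula. The formula of $\AtMostOne(B)$ forbids two occurrences of $B$, and we phrase this from the later one.

\begin{table}[ht]
\centering\small
\caption{The three templates, evaluated on $\langle t_1,\dots,t_n\rangle$}\label{tab:templates}
\smallskip
\begin{tabular}{@{}llp{7.2cm}@{}}
\toprule
Constraint & Formula & Meaning\\
\midrule
$\AltPrec(A,B)$ & $\G(B\to\Y(\neg B\Since A))$ & Whenever $t_k\in B$: for some $j<k$, $t_j\in A$ and $t_\ell\notin B$ for all $j<\ell<k$.\\[2pt]
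$\AtMostOne(B)$ & $\G(B\to\neg\X\F B)$ & Whenever $t_k\in B$: $t_\ell\notin B$ for all $\ell<k$.\\[2pt]
$\End(A)$ & $\G\F A$ & $t_n\in A$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Workflow nets}

A \emph{Petri net} $(P,T,F)$ has disjoint, finite, non-empty sets of places $P$ and transitions $T$, and arcs $F\subseteq(P\times T)\cup(T\times P)$. For a node $x$, let $\pre x=\{y:(y,x)\in F\}$ and $\post x=\{y:(x,y)\in F\}$. Thus $p\in\pre t$ iff $t\in\post p$, and $p\in\post t$ iff $t\in\pre p$. Self-loops are allowed.

\begin{definition}[Workflow net]
A \emph{Workflow net} is a Petri net with exactly one place $i$ such that $\pre i=\emptyset$, exactly one place $o$ such that $\post o=\emptyset$, and every node on a path from $i$ to $o$.
\end{definition}

In particular, $i\ne o$, and every transition has an output place.

\begin{definition}[Firing and runs]
A \emph{marking} is a multiset of places; we regard sets as multisets without repetitions. A marking $M$ \emph{enables} $t$ if it contains every place of $\pre t$. Firing $t$ then yields the multiset $M-\pre t+\post t$. A \emph{firing sequence} is a sequence of transitions that can be fired in order from $\{i\}$, and the markings obtained in this way are \emph{reachable}. A \emph{run} is a firing sequence that leads to a marking containing $o$.
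\end{definition}

Since $i\neq o$, every run is non-empty, and hence a trace over $T$.

\begin{definition}[Safety and soundness]
A Workflow net is \emph{safe} if every reachable marking is a set. It has \emph{proper completion} if no reachable marking other than $\{o\}$ contains $o$. It is \emph{sound} if it has proper completion, $\{o\}$ can be reached from every reachable marking (\emph{option to complete}), and every transition is enabled by some reachable marking.
\end{definition}

We describe a net by listing its transitions as $t\colon\pre t\to\post t$. Our running example is the safe and sound net
\begin{gather*}
a\colon\{i\}\to\{p_1\},\qquad b\colon\{p_1\}\to\{p_2,p_3\},\qquad c\colon\{p_2\}\to\{p_4\},\\
d\colon\{p_3,p_4\}\to\{p_1\},\qquad e\colon\{p_3,p_4\}\to\{o\}.
\end{gather*}
Its runs include $\langle a,b,c,e\rangle$ and $\langle a,b,c,d,b,c,e\rangle$.

\section{From Workflow nets to \texorpdfstring{\LTLf}{LTLf} specifications}\label{sec:synthesis}

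Given a Workflow net $\WN=(P,T,F)$, the algorithm of Barbaro et al.~\cite[Algorithm~1]{BVMD} returns the specification $\DS$ over the alphabet $T$ that consists of
\[
\AtMostOne(\post i),\qquad \End(\pre o),\qquad \AltPrec(\pre p,\post p)\ \text{ for each } p\in P\setminus\{i,o\}.
\]
We call these the constraints of $i$, of $o$ and of $p$, respectively. In the running example, the constraint of $p_1$ is $\AltPrec(\{a,d\},\{b\})$ and that of $p_4$ is $\AltPrec(\{c\},\{d,e\})$.

We now state their theorem. Of the three conditions of soundness, we assume only one.

\begin{theorem}\label{thm:main}
Let $\WN$ be a safe Workflow net with proper completion, for instance any safe and sound Workflow net. Then (i)~every run of $\WN$ satisfies $\DS$, and (ii)~every trace that satisfies $\DS$ is a run of $\WN$.
\end{theorem}

\begin{proof}
For an arbitrary trace $\sigma=\langle t_1,\dots,t_n\rangle$, define sets of places by
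\begin{equation}\label{eq:rec}
S_0=\{i\},\qquad S_k=(S_{k-1}\setminus\pre{t_k})\cup\post{t_k}\quad(1\le k\le n).
\end{equation}
We show that
\begin{align}
\sigma\models\DS
&\iff \pre{t_k}\subseteq S_{k-1}\text{ for all }k,\text{ and }t_n\in\pre o \tag{a}\\
&\iff \sigma\text{ is a firing sequence, and }t_n\in\pre o \tag{b}\\
&\iff \sigma\text{ is a run.} \tag{c}
\end{align}

(a) By~\eqref{eq:rec}, a place is in $S_{k-1}$ iff it was inserted, initially or at a step before $k$, and no later step before $k$ deleted it. Only $i$ is inserted initially, and no step inserts it again. Hence
\begin{equation}\label{eq:unrolled}
p\in S_{k-1}\iff
\begin{cases}
\text{for some $j<k$, $t_j\in\pre p$ and $t_\ell\notin\post p$ for all $j<\ell<k$}&\text{if }p\ne i,\\
\text{$t_\ell\notin\post i$ for all $\ell<k$}&\text{if }p=i.
\end{cases}
\end{equation}
By Table~\ref{tab:templates}, the constraint of each $p\neq o$ therefore says that $p\in S_{k-1}$ whenever $p\in\pre{t_k}$. As $o$ is in no $\pre{t_k}$, these constraints together say that $\pre{t_k}\subseteq S_{k-1}$ for all $k$. The constraint of $o$ says that $t_n\in\pre o$.

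(b) Suppose that $\langle t_1,\dots,t_{k-1}\rangle$ fires and leads to $S_{k-1}$, as it does for $k=1$. Then $t_k$ is enabled iff $\pre{t_k}\subseteq S_{k-1}$. If so, firing it yields $(S_{k-1}\setminus\pre{t_k})+\post{t_k}$, which is a set by safety and thus equals $S_k$. Induction on $k$ gives~(b).

(c) The marking reached by a firing sequence $\sigma$ contains the non-empty set $\post{t_n}$. If $t_n\in\pre o$, it contains $o$, so $\sigma$ is a run. If $\sigma$ is a run, the marking is $\{o\}$ by proper completion, so $\post{t_n}=\{o\}$.
\end{proof}

In the running example, $\langle a,b,c,e\rangle$ gives the sets $\{i\}$, $\{p_1\}$, $\{p_2,p_3\}$, $\{p_3,p_4\}$, $\{o\}$, which are the markings of that run. For $\langle a,b,e\rangle$ we have $p_4\in\pre e$ but $p_4\notin S_2$. This one fact means both that $e$ is not enabled and that the constraint of $p_4$ is violated.

Barbaro et al.\ draw two consequences from the theorem. The first is that the reachability automaton of a safe and sound net is bisimilar to the trimmed deterministic automaton of $\DS$. It follows as before: both automata are deterministic and trimmed and accept the same language, so pairing the states reached by the same word gives a bisimulation.

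The second is that the runs form a \emph{star-free} language~\cite[Theorem~2]{BVMD}, that is, one built from finite languages by Boolean operations and concatenation. They obtain this from the equivalence of \LTLf{} and star-free expressions. Equation~\eqref{eq:unrolled} provides an expression directly. A bar denotes complement in $T^*$.

\begin{corollary}
The runs of a safe Workflow net with proper completion form the star-free language
\[
(T^*\cdot\pre o)\ \setminus\ \bigcup_{p\in P}\bigl(\overline{H_p}\cdot\post p\cdot T^*\bigr),
\]
where $H_i=(T\setminus\post i)^*$ and $H_p=T^*\cdot\pre p\cdot(T\setminus\post p)^*$ for $p\ne i$.
\end{corollary}

\begin{proof}
By~\eqref{eq:unrolled}, $p\in S_{k-1}$ iff $t_1\cdots t_{k-1}\in H_p$. So the expression describes the right-hand side of~(a). Its stars can be removed, since $T^*=\overline{\emptyset}$ and $(T\setminus B)^*=\overline{T^*\cdot B\cdot T^*}$.
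\end{proof}

\section{The role of the hypotheses}\label{sec:hypotheses}

The proof above is complete without this section. Here we use the fact that it isolates each hypothesis: (a)~holds for every Workflow net, (b)~uses only safety, and (c)~uses only proper completion.

\subsection{Dropping safety}

Call a run \emph{safe} if every marking that it visits is a set.

\begin{theorem}\label{thm:saferuns}
If a Workflow net has proper completion, then the traces that satisfy $\DS$ are exactly its safe runs.
\end{theorem}

\begin{proof}
Along a safe run, the induction in~(b) applies unchanged. Together with (a) and~(c), it shows that the run satisfies $\DS$.

Conversely, let $\sigma\models\DS$. By~(a), $\pre{t_k}\subseteq S_{k-1}$ for all $k$, and $o\in S_n$. Let $C_k=(S_{k-1}\setminus\pre{t_k})\cap\post{t_k}$ collect the tokens that the union in~\eqref{eq:rec} loses, so that
\[
S_{k-1}-\pre{t_k}+\post{t_k}=S_k+C_k
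\]
as multisets. By induction on $k$, the prefix $\langle t_1,\dots,t_k\rangle$ fires and leads to $M_k=S_k+C_1+\dots+C_k$. Since $o\in S_n$, the trace is a run, and $M_n=\{o\}$ by proper completion. This single token belongs to $S_n$, so every $C_k$ is empty. Thus every $M_k=S_k$ is a set.
\end{proof}

\begin{corollary}
For a sound Workflow net, the traces that satisfy $\DS$ are exactly the runs if and only if the net is safe.
\end{corollary}

\begin{proof}
By the option to complete, every reachable marking lies on a run. So the net is safe iff all its runs are safe, and Theorem~\ref{thm:saferuns} applies.
\end{proof}

\subsection{Dropping proper completion}

Safety alone does not suffice. The Workflow net
\[
a\colon\{i\}\to\{p_1,p_2\},\qquad b\colon\{p_1\}\to\{o\},\qquad c\colon\{p_2\}\to\{p_3\},\qquad d\colon\{p_1,p_3\}\to\{o\}
\]
has the reachable markings $\{i\}$, $\{p_1,p_2\}$, $\{p_1,p_3\}$, $\{o,p_2\}$, $\{o,p_3\}$ and $\{o\}$, so it is safe. Its run $\langle a,b,c\rangle$ violates $\End(\{b,d\})$. Requiring runs to end in exactly $\{o\}$ would not help, because $\langle a,b\rangle$ satisfies $\DS$ and ends in $\{o,p_2\}$.

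\section{Related work}\label{sec:related}

The closest work is that of Barbaro et al.~\cite{BVMD}. The translation, Theorem~\ref{thm:main} for safe and sound nets, and its two consequences are theirs. So is the intuition that a place is marked when it has been filled and not emptied since, which underlies both of their arguments by contradiction. What we add is the organization of the proof around sets $S_k$ that are defined for every trace, whether or not it can fire, and the results that this yields in Section~\ref{sec:hypotheses}. Other methods extract constraints from an imperative model by testing templates against its state space~\cite{RZA24} or by inspecting a BPMN control-flow graph~\cite{BRK23}; see~\cite{BVMD} for a comparison.

Recurrence~\eqref{eq:rec} is classical. In net theory, it is how elementary net systems update their state~\cite{RE98}, and the set-nets of Kleijn et al.~\cite{KKR11} use it to fire transitions without counting tokens. In planning, it is the delete-and-add rule of STRIPS~\cite{FN71}, and~\eqref{eq:unrolled} is the totally ordered case of Chapman's truth criterion~\cite{Chapman87}. In temporal logic, it corresponds to the expansion law $\varphi\Since\psi\equiv\psi\vee(\varphi\wedge\Y(\varphi\Since\psi))$, which Havelund and Ro\c{s}u~\cite{HR02} use to monitor a past formula with one bit per temporal subformula. In their terms, our proof observes that the monitor bit of an inner place is its token. Ferrucci et al.~\cite{FBM14} also use the since operator to tie the activities of a workflow to their incoming transitions, in a logic with propositions for both.

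\section{Conclusion and future work}\label{sec:conclusion}

We proved the equivalence between a safe and sound Workflow net and its \Declare{} specification by reading one recurrence in two ways. The argument needs only safety and proper completion. It also gives an explicit star-free expression for the runs, and shows that among sound nets the translation is exact precisely for the safe ones.

Barbaro et al.\ propose to study how inconsistency of the specification relates to unsafeness and unsoundness of the net. Theorem~\ref{thm:saferuns} settles this for nets with proper completion: $\DS$ is unsatisfiable iff the net has no safe run. We have not treated that question for other nets. Nor have we considered labelled nets in which transitions share a label or are silent, where a trace of labels need not determine the sets $S_k$.

\end{document}
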